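# Nonstationary value-iteration with incomplete state information and no filter stability

Claude

*Autonomous unpublished manuscript*

The nonstationary value-iteration policy of Hernández-Lerma (1986) is extended to discounted decision models in which part of the state is hidden. The observation and action spaces are Polish, the reward is a bounded function of observed variables, and the controller receives approximate models together with a bound on their total variation error. No ergodicity, observability or filter stability is assumed. For $m\ge2$ hidden states, discount factor $\beta$ and transition error $\varepsilon\le(1-\beta)/m$, a randomized policy keeps the long-run average discrepancy almost surely of order $\sqrt{m\varepsilon/(1-\beta)}$, apart from a logarithmic factor and the error in the reward. A lower bound matches this up to the logarithm. When the errors and their bound vanish, the policy is asymptotically optimal on average, also for Polish hidden spaces satisfying a covering condition. Neither the averaging nor the known error bound can be dropped.

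KEYWORDS: Partially observed Markov decision process, Discounted reward, Nonstationary value-iteration, Model error, Asymptotic optimality, Adaptive control.

## 1. Introduction

In this paper we study the control of a partially observed system whose law is known only through a sequence of approximations. For completely observed systems on Polish spaces, Hernández-Lerma [11, Theorems 1 and 2] proved that the nonstationary value-iteration (NVI) scheme of Federgruen and Schweitzer [6] converges uniformly and that its maximizers are asymptotically optimal. We (i) extend this result to systems with a hidden state component, and (ii) determine, up to a logarithm, the worst-case price of model error when that component takes finitely many values.

Incomplete information was the declared motivation of [11], and Section 6 there singles out the construction of consistent estimators as the remaining obstacle. There is a second obstacle. An optimal action depends on the posterior law of the hidden state, and this posterior depends on the true model through the entire past. Arbitrarily small model errors can therefore accumulate into a large error in the filter. We show that convergence of the models alone is insufficient for *any* controller, even with two hidden states (Theorem 5).

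Convergence with a known error bound does suffice, in a time-average sense. Let the hidden component have $m\ge2$ values, let the rewards be bounded by $R$, and let $\eta$ and $\varepsilon\le1-\beta$ be the limiting bounds on the errors in the reward and in the transition law. Our main result (Theorem 2) gives a policy for which, almost surely,

$$\limsup_{N\to\infty}\frac1N\sum_{n<N}|\varphi_n|\le 4\eta+16R\sqrt{m\kappa\log(2m/\kappa)},\qquad \kappa=\frac{\varepsilon}{1-\beta}.$$

Here $\varphi_n$ is the discrepancy function used in [11], evaluated in the true model at the true posterior. No policy can guarantee less than a constant times $R\min\{1,\sqrt{m\kappa}\}$ (Theorem 4). Thus one hidden bit turns the linear dependence on $\varepsilon$ in [11] into a square root.

The closest earlier work is that of Hernández-Lerma and Marcus [12], who transfer the approximation results to the equivalent model whose state is the posterior. Kara and Yüksel [16] bound the effect of total variation errors on the discounted reward counted from stage 0, where late errors of the filter carry little weight. The long-run results known to us need additional structure. Examples are the special classes of models in [7, 15], a recurrent set on which the state is observed [5], and contraction of the filter [4]. Without control, prediction is possible with no mixing condition [10, 19]. To our knowledge, Theorem 2 is the first long-run bound of this kind for arbitrary controlled dynamics with finitely many hidden states.

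Several ingredients are borrowed. We represent values by linear functions as in [20], and run the value-iteration maximizers in reverse order as in [18]. The decrease of relative entropy between filters is classical [3], and mixing with the uniform law is the fixed-share device of [13]. The randomization in Lemma 1 is the log-determinant rule of Foster, Gentile, Mohri and Zimmert [8], used in the manner of [9]. The testing argument in Theorem 4 comes from [1], where a similar square-root rate appears for bandits with switching.

Section 2 describes the model and Section 3 the NVI scheme. The policy and the main theorem are in Section 4, and the lower bounds in Section 5. Section 6 treats unknown parameters and compares our policy with the substitution of estimates into the filter.

## 2. The decision model

All spaces carry their Borel $\sigma$-algebras. The state at stage $n$ is $(X_n,Z_n)$, of which only $X_n$ is observed. The *decision model* $(S,Z,A,q,r,\beta)$ is subject to two assumptions.

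**(A1)** (a) $S$, $Z$ and $A$ are Polish. The sets $A(x)\subset A$ of admissible actions are nonempty, and $K=\{(x,a):a\in A(x)\}$ is measurable.

(b) $q(x,z,a,\cdot)$ is a stochastic kernel giving the law of the next state in $S\times Z$.

(c) The reward $r(x,a,x')$ is measurable, $x'$ being the next observed state, and $0\le\beta<1$.

**(A2)** (a) $|r|\le R$ for some $R>0$, and each $A(x)$ is compact.

(b) $r(x,a,x')$ is continuous in $a$.

(c) $q(x,z,a,\cdot)$ is continuous in $a$ in total variation. If $Z$ is a single point, only setwise continuity is required.

When $Z$ is a single point, these assumptions include those of [11]. A payoff depending on $Z_n$ is allowed if the controller sees it, since it can then be made a coordinate of $X_{n+1}$.

A *policy* chooses $A_n\in A(X_n)$, possibly at random, from the observed history. Let $\mathcal F_n$ be generated by $X_0,A_0,\dots,X_n$ and the controller's earlier randomizations.

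NOTATION. Put $c=R/(1-\beta)$. We write $\|\cdot\|$ for the supremum norm of a function and the total variation norm of a measure, so that $|\int u\,d\mu|\le\|u\|\|\mu\|$. Also, $\langle\mu,u\rangle=\int u\,d\mu$, $D(\cdot\|\cdot)$ is relative entropy, and $\mathbb P(Z)$ is the space of probability measures on $Z$.

For $\mu\in\mathbb P(Z)$ let $\mu q(x,a)=\int\mu(dz)q(x,z,a,\cdot)$. The conditional law of $z'$ given $x'$ under this measure has a jointly measurable version $B(x,\mu,a,x')$ [2, Proposition 7.27]. If $\mu_0$ is the law of $Z_0$, then under any policy the law $\mu_n$ of $Z_n$ given $\mathcal F_n$ satisfies $\mu_{n+1}=B(X_n,\mu_n,A_n,X_{n+1})$.

For a law $J$ on $S\times Z$ with conditional law $b_J(x')$ of $z'$, put $v[J]=\int v(x',b_J(x'))\,dJ$. Define

$$Qv(x,\mu,a)=\int r(x,a,x')\,dJ+\beta v[J],\qquad J=\mu q(x,a),$$

and $Tv(x,\mu)=\sup_{a\in A(x)}Qv(x,\mu,a)$. Let $\mathcal V$ be the set of functions $v$ for which there is a measurable $\alpha(x,\nu,z)$, with $|\alpha|\le c$, such that

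$$v(x,\mu)=\langle\mu,\alpha(x,\mu,\cdot)\rangle\ge\langle\mu,\alpha(x,\nu,\cdot)\rangle\qquad\text{for all }x,\mu,\nu. \tag{1}$$

PROPOSITION 1. *Assume (A1, A2). If $v\in\mathcal V$, then*

$$|v[J]-v[J']|\le c\|J-J'\|, \tag{2}$$

*$Qv$ has a measurable maximizer $f(x,\mu)$, and $Tv\in\mathcal V$. The iterates $T^n0$ converge uniformly to a solution $v^*$ of $v^*=Tv^*$. This function also satisfies (2), and $Qv^*$ has a measurable maximizer.*

Proof. By (1), $v[J]$ is the maximum of $\int\alpha(x',b(x'),z')\,dJ$ over measurable maps $b:S\to\mathbb P(Z)$. This gives (2), and with (A2) it shows that $Qv$ is continuous in $a$. If $Z$ is a point, continuity follows directly from (A2). A measurable function that is continuous on the compact sections of a measurable set has a measurable maximizer [14], so $f$ exists. Put

$$\alpha'(x,\nu,z)=\int q(x,z,a,dx',dz')\big[r(x,a,x')+\beta\alpha(x',B(x,\nu,a,x'),z')\big],\quad a=f(x,\nu). \tag{3}$$

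Then $|\alpha'|\le R+\beta c=c$, and

$$\langle\mu,\alpha'(x,\nu,\cdot)\rangle\le Qv(x,\mu,f(x,\nu))\le Tv(x,\mu),$$

with equality when $\nu=\mu$. Hence $Tv\in\mathcal V$. Finally, $T$ is a contraction and (2) is preserved under uniform limits, so the selection argument applies to $v^*$ too. ∎

## 3. Nonstationary value-iteration

At stage $n$ the controller receives a model $(q_n,r_n)$ satisfying (A1, A2), with the same spaces, action sets and constants as the true one. It is not told $q$, $r$ or $\mu_0$. The errors are

$$\eta(n)=\|r_n-r\|,\qquad \pi(n)=\sup_{x,z,a}\|q_n(x,z,a,\cdot)-q(x,z,a,\cdot)\|.$$

Let $B_n,Q_n,T_n$ be the maps of Section 2 for this model. The NVI scheme is

$$v_{-1}=0,\qquad v_n=T_nv_{n-1}.$$

Let $f_n$ be a measurable maximizer of $Q_nv_{n-1}$. Let $\alpha_n$ be obtained from $\alpha_{n-1}$ by (3), with $q_n,r_n,B_n,f_n$ and $\alpha_{-1}=0$. For $n<0$ we set $q_n=q_0$, $B_n=B_0$, $f_n=f_0$, $\pi(n)=\pi(0)$ and $r_n=0$.

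The *plan* $(t,\nu)$ is the following way of acting from stage $t$ onwards:

$$\nu_0=\nu,\qquad A_{t+i}=f_{t-i}(X_{t+i},\nu_i),\qquad \nu_{i+1}=B_{t-i}(X_{t+i},\nu_i,A_{t+i},X_{t+i+1}).$$

It uses only the models received by stage $t$. Its *nominal system* is the one whose $i$-th step, $i=0,1,\dots$, is governed by $(q_{t-i},r_{t-i})$. By (3), $\alpha_t(x,\nu,z)$ is the expected discounted reward of the plan in the nominal system started at $(x,z)$. Let $\alpha_t^*(x,\nu,z)$ be its expected discounted reward in the true system.

Define

$$e_{-1}=c,\qquad e_n=\eta(n)+c\pi(n)+\beta e_{n-1}. \tag{4}$$

THEOREM 1. *Under (A1, A2), each of $\|Q_nv_{n-1}-Qv^*\|$, $\|v_n-v^*\|$ and $\|\alpha_n-\alpha_n^*\|$ is at most $e_n$. Moreover,*

$$(1-\beta)\limsup e_n\le\limsup\eta(n)+c\limsup\pi(n).$$

Proof. By (2), $\|Q_nv^*-Qv^*\|\le\eta(n)+(R+\beta c)\pi(n)$. Consequently

$$\|v_n-v^*\|\le\|Q_nv_{n-1}-Qv^*\|\le\eta(n)+c\pi(n)+\beta\|v_{n-1}-v^*\|.$$

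The functions $\alpha_n^*$ satisfy (3) with $q,r,B_n,f_n$, so $\|\alpha_n-\alpha_n^*\|$ obeys the same recursive inequality. Both errors are at most $c$ for $n=-1$, and induction gives the bounds. The last assertion follows from (4). ∎

This is the contraction argument of [6, 11], with (2) supplying the continuity in the model; compare [12, 16]. The new difficulty lies in using it when $\mu_n$ is unavailable.

## 4. Asymptotically optimal policies

The *discrepancy function* is $\varphi(x,\mu,a)=Qv^*(x,\mu,a)-v^*(x,\mu)\in[-2c,0]$. Write $\varphi_n=\varphi(X_n,\mu_n,A_n)$. Then

$$\varphi_n=E\big[r(X_n,A_n,X_{n+1})+\beta v^*(X_{n+1},\mu_{n+1})\mid\mathcal F_n,A_n\big]-v^*(X_n,\mu_n). \tag{5}$$

Summing gives, for any policy,

$$v^*(X_n,\mu_n)-E\Big[\sum_{i\ge0}\beta^ir(X_{n+i},A_{n+i},X_{n+i+1})\,\Big|\,\mathcal F_n\Big]=E\Big[\sum_{i\ge0}\beta^i|\varphi_{n+i}|\,\Big|\,\mathcal F_n\Big]. \tag{6}$$

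In particular, $v^*$ is the optimal reward of a controller who knows the true model.

Theorem 1 yields $\sup_{x,\mu}|\varphi(x,\mu,f_n(x,\mu))|\le2e_n$. When $Z$ is a point, we have thus recovered the convergence statements of [11, Theorems 1 and 2]. Otherwise the action $f_n(X_n,\mu_n)$ cannot be computed, because $\mu_n$ depends on $q$.

DEFINITION 1. Let $L_N=N^{-1}\sum_{n<N}|\varphi_n|$. A policy is *asymptotically optimal on average* if $L_N\to0$ almost surely.

COMMENT. Schäl's criterion [17] asks that the expectation of (6) tend to zero. Definition 1 implies that it does so in the Cesàro sense. Theorem 5(a) shows that ordinary convergence is unattainable in general.

The controller is given a bound on the transition errors.

**(A3)** There is a known nonincreasing sequence $\varepsilon_n$ such that $\pi(n)\le\varepsilon_n$, and $\inf_n(n+1)^\gamma\varepsilon_n>0$ for some $\gamma<1$.

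The last requirement can always be met by enlarging $\varepsilon_n$ without changing its limit. Put $\varepsilon_n=\varepsilon_0$ for $n<0$.

A *$\delta$-quantizer* is a measurable map $g:Z\to Z$ with finite range such that

$$\|q(x,z,a,\cdot)-q(x,g(z),a,\cdot)\|\le\delta\qquad\text{for all }x,z,a.$$

A *$\delta'$-net* is a finite set $\Gamma\subset\mathbb P(Z)$ such that each $\mu$ has some $\nu\in\Gamma$ with $\sup_{x,a}\|\mu q(x,a)-\nu q(x,a)\|\le\delta'$. If $Z$ is finite, the identity is a $0$-quantizer and any finite $\delta'$-dense subset of the simplex is a $\delta'$-net, whatever $q$ may be.

Let $n_k=2^k-1$, and call the stages $n_k\le n<n_{k+1}$ *epoch $k$*. For each $k$ fix a $\delta_k$-quantizer $g_k$ with at most $m_k$ values, where $m_k\ge2$, and a $\delta_k'$-net $\Gamma_k$. Fix also an integer $d_k\ge2$ with $d_k\ge\min\{m_k,|\Gamma_k|\}$. Put

$$\kappa_k=\min\Big\{1,\ \delta_k+\sum_{i\ge0}\beta^i\varepsilon_{n_k-i}\Big\},\qquad \Lambda_k=\log\frac{2m_k}{\kappa_k},\qquad \lambda_k=2c\sqrt{\frac{\kappa_k\Lambda_k}{d_k}}.$$

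For a probability vector $b$ on $g_k(Z)$, let $M_kb$ be the mixture of $b$ and the uniform law on $g_k(Z)$ with weights $1-\kappa_k/2$ and $\kappa_k/2$. Its entries are at least $e^{-\Lambda_k}$.

DEFINITION 2. The *randomized NVI policy* works in episodes. The first starts at stage 0, and after every stage an independent coin ends the current episode with probability $1-\beta$. The controller keeps a probability vector $\hat\mu$. An episode starting at a stage $t$ of epoch $k$, with $X_t=x$, proceeds as follows.

I. If it is the first episode to start in epoch $k$, let $\hat\mu$ be uniform on $g_k(Z)$.

II. For $\nu\in\Gamma_k$, let $a_\nu$ be the vector with entries $\alpha_t(x,\nu,z)$, $z\in g_k(Z)$. Choose measurably a probability vector $p$ on $\Gamma_k$ maximizing

$$\sum_\nu p_\nu\langle\hat\mu,a_\nu\rangle+\lambda_k\log\det\Big(\lambda_k^2I+\sum_\nu p_\nu a_\nu a_\nu^{\top}\Big). \tag{7}$$

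III. Draw $\nu$ from $p$ and follow the plan $(t,\nu)$ until the episode ends. If its length is $\tau$, its *record* is $\omega=(\tau,X_{t+1},\dots,X_{t+\tau})$.

IV. Let $\hat b(\omega)$ be the conditional law of $g_k(Z_{t+\tau})$ given $\omega$ in the nominal system of the plan, started with hidden law $\hat\mu$. Any jointly measurable version may be used. Replace $\hat\mu$ by $M_k\hat b(\omega)$.

THEOREM 2. *Assume (A1, A2, A3), and let $Z$ have $m\ge2$ points. Take $g_k$ to be the identity, $\delta_k=0$, $\delta_k'=\kappa_k$ and $m_k=d_k=m$. Then, for every initial state and every $\mu_0$, the randomized NVI policy has the following properties.*

*(a) If $\eta=\limsup\eta(n)$ and $\kappa=\lim\varepsilon_n/(1-\beta)\le1$, then almost surely*

$$\limsup_{N\to\infty}L_N\le4\eta+16R\sqrt{m\kappa\log(2m/\kappa)},$$

*where the square root is $0$ for $\kappa=0$. In particular, the policy is asymptotically optimal on average if $\eta(n)\to0$ and $\varepsilon_n\to0$.*

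*(b) If $\varepsilon_n=C(n+1)^{-\gamma}$ and $\eta(n)\le C(n+1)^{-\gamma}$ with $0<\gamma<1$, then*

$$EL_N=O\big(N^{-\gamma/2}\sqrt{\log N}\big),$$

*with a constant depending only on $m,R,\beta,\gamma,C$.*

THEOREM 3. *Assume (A1, A2, A3), with $Z$ Polish, $\eta(n)\to0$ and $\varepsilon_n\to0$. Suppose that for each $\delta>0$ the controller knows a $\delta$-quantizer with at most $m(\delta)$ values, where $\delta\log m(\delta)\to0$ as $\delta\to0$. Then the parameters can be chosen so that the randomized NVI policy is asymptotically optimal on average.*

The covering condition holds, for instance, if $Z$ is a compact subset of a Euclidean space and $q$ is Hölder continuous in $z$ in total variation, uniformly in $(x,a)$, with known constants. No positivity of densities is needed.

The proofs rest on three lemmas about one episode. We condition on $\mathcal F_t$, assume that an episode starts at $t$, and drop the index $k$. Write $\mu=\mu_t$, and let $\bar\mu$ be its image under $g$. Put $\Phi=D(\bar\mu\|\hat\mu)$, and let $\Phi'$ be the same quantity after step IV, with the same $g$. Both lie in $[0,\Lambda]$. Finally put

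$$s^2=\sum_\nu p_\nu\langle\bar\mu-\hat\mu,a_\nu\rangle^2.$$

The first lemma bounds the loss from the choice of plan by the error in predicting the rewards of the plans actually used.

LEMMA 1. *With $\bar a=\sum_\nu p_\nu a_\nu$, every $\nu\in\Gamma$ satisfies*

$$\langle\bar\mu,a_\nu-\bar a\rangle\le2d\lambda+\frac{s^2}{2\lambda}.$$

Proof. Let $C_0=\sum_\nu p_\nu a_\nu a_\nu^\top$ and $V=\lambda^2I+C_0$. The rank of $C_0$ is at most $d$. At a maximum on the simplex, each partial derivative of (7) is at most the $p$-average of the partial derivatives. Thus

$$\langle\hat\mu,a_\nu-\bar a\rangle+\lambda a_\nu^\top V^{-1}a_\nu\le\lambda\operatorname{tr}(V^{-1}C_0)\le\lambda d.$$

Put $\zeta=\bar\mu-\hat\mu$. Since $\zeta^\top\zeta\le2$,

$$\langle\zeta,a_\nu\rangle\le\lambda a_\nu^\top V^{-1}a_\nu+\frac{\zeta^\top V\zeta}{4\lambda}\le\lambda a_\nu^\top V^{-1}a_\nu+\frac\lambda2+\frac{s^2}{4\lambda}.$$

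Also $-\langle\zeta,\bar a\rangle\le s\le\lambda+s^2/(4\lambda)$. Add the three inequalities and use $d+3/2\le2d$. ∎

The second lemma takes the place of filter stability. The vectors $\bar\mu$ and $\hat\mu$ may stay far apart, but a difference that affects predicted rewards is paid for by a decrease in relative entropy. We use (A3) only through its consequence

$$\min\Big\{2,\ \delta+\sum_{i\ge0}\beta^i\pi(t-i)\Big\}\le2\kappa. \tag{8}$$

LEMMA 2. *If (8) holds, then $s^2\le8c^2(\Phi-E\Phi'+3\kappa\Lambda)$.*

Proof. Fix the drawn plan $\nu$, and put $Y=g(Z_{t+\tau})$. Consider three laws of $(\omega,Y)$:

- $J$, for the true system with initial hidden law $\mu$;
- $J'$, for the nominal system with initial hidden law $\bar\mu$;
- $\hat J$, for the nominal system with initial hidden law $\hat\mu$.

Let $b,b',\hat b$ be the corresponding conditional laws of $Y$ given $\omega$.

In the true system, replacing $\mu$ by $\bar\mu$ changes the law of the first transition, and hence that of $(\omega,Y)$, by at most $\delta$. Given $\tau$, replacing the kernels one at a time changes the latter law by at most $\sum_{i<\tau}\pi(t-i)$. Since $P(\tau>i)=\beta^i$, (8) gives $\|J-J'\|\le2\kappa$.

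The function $F=\log\big((Mb)(Y)/(M\hat b)(Y)\big)$ satisfies $|F|\le\Lambda$. Let $\ell=-\log(1-\kappa/2)$, so that $2\ell\le\kappa\log4\le\kappa\Lambda$. Since $b\le e^\ell Mb$,

$$E[\Phi'\mid\nu]=E_J\log\frac{b(Y)}{(M\hat b)(Y)}\le\ell+E_JF\le\ell+2\kappa\Lambda+E_{J'}F.$$

Nonnegativity of relative entropy gives $E_{J'}\log(Mb)(Y)\le E_{J'}\log b'(Y)$. Together with $\hat b\le e^\ell M\hat b$, this yields

$$E_{J'}F\le\ell+E_{J'}\log\frac{b'(Y)}{\hat b(Y)}=\ell+D(J'\|\hat J)-D_\nu.$$

Here $D_\nu$ is the relative entropy of the $\omega$-marginal of $J'$ with respect to that of $\hat J$, and the equality is the chain rule. The laws $J'$ and $\hat J$ are images of $\bar\mu$ and $\hat\mu$ under the same kernel, so $D(J'\|\hat J)\le\Phi$. Therefore

$$D_\nu\le\Phi-E[\Phi'\mid\nu]+3\kappa\Lambda. \tag{9}$$

Now $W=\sum_{i<\tau}r_{t-i}(X_{t+i},A_{t+i},X_{t+i+1})$ is a function of $\omega$. Its means under $J'$ and $\hat J$ are $\langle\bar\mu,a_\nu\rangle$ and $\langle\hat\mu,a_\nu\rangle$. Under both laws its second moment is at most $R^2E\tau^2\le2c^2$. If $j'$ and $\hat j$ are densities of the two $\omega$-marginals, the Cauchy–Schwarz inequality gives

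$$\langle\bar\mu-\hat\mu,a_\nu\rangle^2\le\int W^2\Big(\sqrt{j'}+\sqrt{\hat j}\Big)^2\int\Big(\sqrt{j'}-\sqrt{\hat j}\Big)^2\le8c^2D_\nu,$$

since the last integral is at most the relative entropy. Insert (9) and average over $\nu$. ∎

Let $G=\sum_{i<\tau}|\varphi_{t+i}|$, and put

$$w_k=\frac{4c^2}{\lambda_k},\qquad u_k=2\delta_k+2\delta_k'+10\sqrt{d_k\kappa_k\Lambda_k}.$$

LEMMA 3. *If (8) holds, then $E[G+w(\Phi'-\Phi)]\le4e_t+cu$.*

Proof. Write $\alpha_\nu^*=\alpha_t^*(x,\nu,\cdot)$. The coins are independent of the system, so (6), applied to each plan, gives

$$EG=v^*(x,\mu)-\sum_\nu p_\nu\langle\mu,\alpha_\nu^*\rangle.$$

The number $\alpha_\nu^*(z)$ is the integral against $q(x,z,f_t(x,\nu),\cdot)$ of a function bounded by $c$ and not depending on $z$. By the quantizer property and Theorem 1,

$$|\langle\mu,\alpha_\nu^*\rangle-\langle\bar\mu,a_\nu\rangle|\le c\delta+e_t. \tag{10}$$

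Choose $\nu\in\Gamma$ approximating $\mu$ as in the definition of a net. Using (2), then Theorem 1 twice with (1), and then the net property again, we find

$$v^*(x,\mu)\le v^*(x,\nu)+c\delta'\le\langle\nu,\alpha_\nu^*\rangle+2e_t+c\delta'\le\langle\mu,\alpha_\nu^*\rangle+2e_t+2c\delta'.$$

By (10), therefore, $EG\le4e_t+2c(\delta+\delta')+\langle\bar\mu,a_\nu-\bar a\rangle$. Lemmas 1 and 2 bound the last term by

$$2d\lambda+w(\Phi-E\Phi')+3w\kappa\Lambda.$$

Finally, $2d\lambda+3w\kappa\Lambda=10c\sqrt{d\kappa\Lambda}$. ∎

Proof of Theorems 2 and 3. Suppose first that the parameters satisfy

$$\sum_k2^{-k}d_k\Lambda_k/\kappa_k<\infty. \tag{11}$$

Let episode $j$ start at stage $t_j$, in epoch $k_j$. Let $\xi_j$ be its variable $G+w(\Phi'-\Phi)$ minus the conditional mean of that variable at the start of the episode. Over consecutive episodes starting in epoch $k$, the differences $\Phi-\Phi'$ telescope to at most $\Lambda_k$. Lemma 3 gives

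$$NL_N\le\sum_{t_j<N}(4e_{t_j}+cu_{k_j})+\sum_{n_k<N}w_k\Lambda_k+\sum_{t_j<N}\xi_j. \tag{12}$$

Since $w_k\Lambda_k=2c\sqrt{d_k\Lambda_k/\kappa_k}$, (11) shows that the middle sum is $O(\sqrt N)$.

As $G\le2c\tau$, the conditional variance of $\xi_j$ is at most a constant times $d_{k_j}\Lambda_{k_j}/\kappa_{k_j}$. At most $2^k$ episodes start in epoch $k$, and for these $t_j+1\ge2^k$. By (11), the martingale $\sum_j\xi_j/(t_j+1)$ is bounded in $L^2$. Kronecker's lemma shows that the last sum in (12) is $o(N)$ almost surely.

The number of episodes starting before $N$ is $(1-\beta)N+o(N)$ almost surely. Using Theorem 1, we obtain

$$\limsup L_N\le4\limsup\eta(n)+4c\lim\varepsilon_n+R\limsup u_k\quad\text{a.s.} \tag{13}$$

In Theorem 2, (A3) bounds $\kappa_k$ below by a positive constant times $2^{-\gamma k}$. Hence $\Lambda_k=O(k+1)$ and (11) holds. In part (a), $\kappa_k\to\kappa$ and $c\lim\varepsilon_n=R\kappa$. The right side of (13) is then

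$$4\eta+6R\kappa+10R\sqrt{m\kappa\log(2m/\kappa)},$$

and $\kappa$ does not exceed the square root. This proves (a).

In part (b), $e_n=O((n+1)^{-\gamma})$ and $u_k=O(2^{-\gamma k/2}\sqrt{k+1})$. The last sum in (12) has mean zero, so taking expectations proves (b).

For Theorem 3 we may assume $m(\delta)\ge2$. Take

$$\delta_k=\max\Big\{2^{-k/3},\ \sum_{i\ge0}\beta^i\varepsilon_{n_k-i}\Big\},\qquad m_k=m(\delta_k).$$

Then $\delta_k\to0$ and eventually $\delta_k\le\kappa_k\le2\delta_k$, so the covering condition gives $\kappa_k\Lambda_k\to0$. A $\delta'$-net is available for every $\delta'>0$: take a finite $\delta'/2$-dense subset of the simplex on the range of a $\delta'/2$-quantizer. Put $d_k=\max\{2,|\Gamma_k|\}$, and let $\delta_k'\to0$ so slowly that $d_k\kappa_k\Lambda_k\to0$. Then $u_k\to0$, and the terms of (11) are $o(2^{-k}\kappa_k^{-2})=o(2^{-k/3})$. Now (13) gives $L_N\to0$ almost surely. ∎

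## 5. Lower bounds

We first show that Theorem 2 has the right dependence on $m$, $\varepsilon$ and $\beta$, apart from the logarithm.

THEOREM 4. *Let $m\ge2$, $0\le\beta<1$, $0<\varepsilon\le1-\beta$ and $\kappa=\varepsilon/(1-\beta)$. There is a model $(\bar q,r)$ with $m$ hidden states, $m$ actions and countable $S$ that has the following property. For every policy there is a true law $q$ with $\sup_{x,z,a}\|q-\bar q\|\le\varepsilon$ and*

$$\limsup_{N\to\infty}EL_N\ge\frac R{640}\min\{1,\sqrt{m\kappa}\}.$$

Proof. Put

$$h=\Big\lfloor\frac1{1-\beta}\Big\rfloor,\qquad b=\Big\lceil\frac{24}{h\varepsilon}\Big\rceil,\qquad \sigma=\frac1{40}\min\{1,\sqrt{m\kappa}\}.$$

Since $\kappa/2\le h\varepsilon\le1$, we have $b\le50/\kappa$. Divide time into rounds of $h$ stages and blocks of $b$ rounds.

Let $A=Z=\{1,\dots,m\}$. The observed state is $(n,y)$, where $n$ counts the stages and $y=\pm1$. At the first stage of a round, the next outcome $y'$ is drawn with mean $\sigma1\{a=z\}$. At other stages $y'=y$. The reward is $Ry'$.

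Under $\bar q$ the hidden state never moves. For $\theta=(\theta_j)\in Z^{\mathbb N}$, let $q^\theta$ send it to $\theta_j$ with probability $\varepsilon/2$, independently at each stage of block $j$. Then $\|q^\theta-\bar q\|\le\varepsilon$. Take the $\theta_j$ independent and uniform, and include them in all expectations.

At the start of round $i=0,\dots,b-1$ of block $j$, we have $P(Z\ne\theta_j)\le e^{-ih\varepsilon/2}$. These bounds sum to at most $1+2/(h\varepsilon)\le3/(h\varepsilon)$. Their average over the block is therefore at most $1/8$.

Next condition on the history and hidden state at the start of block $j$, and on the jump times within it. Let $P_z$ be the law of the block's actions and outcomes when $\theta_j=z$. Let $P_0$ be their law if all new outcomes after the first jump have mean zero. If $N_z$ counts the rounds of the block begun with action $z$, the chain rule gives

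$$D(P_0\|P_z)\le-\tfrac12\log(1-\sigma^2)\,E_0N_z\le\sigma^2E_0N_z.$$

By the inequalities of Pinsker and Jensen, the first action $A$ of any round in the block satisfies

$$P(A=\theta_j)\le\frac1m+\sqrt{\frac{b\sigma^2}{2m}}\le\frac58.$$

Number all rounds consecutively. Let $\rho_i$ be the expected reward per stage in round $i$ under the given policy, and $\rho_i^*$ that under the policy playing $\theta_j$ throughout block $j$. Then

$$\rho_i^*-\rho_i\ge R\sigma\big[1-2P(Z\ne\theta_j)-P(A=\theta_j)\big].$$

The average of this difference over a block is thus at least $R\sigma/8$.

Put $H=\sum_{l<h}\beta^l$. Since $\beta^l\ge1-l(1-\beta)$, we have $H\ge h/2$. Define

$$U_i=Ev^*(X_{ih},\mu_{ih})-H\sum_{l\ge0}\beta^{hl}\rho_{i+l}^*.$$

The hidden process is uncontrolled and $v^*$ is optimal for the given $\theta$, so $0\le U_i\le2c$. By (5),

$$\sum_{l<h}E|\varphi_{ih+l}|\ge\sum_{l<h}\beta^lE|\varphi_{ih+l}|=H(\rho_i^*-\rho_i)+U_i-\beta^hU_{i+1}\ge H(\rho_i^*-\rho_i)+U_i-U_{i+1}.$$

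Summing over the complete blocks before stage $N$ gives

$$EL_N\ge\frac{R\sigma}{16}\Big(1-\frac{bh}N\Big)-\frac{2c}N. \tag{14}$$

Since $L_N\le2c$, the reverse Fatou lemma provides a fixed $\theta$ with the asserted property. ∎

The exponent in Theorem 2(b) is also optimal among bounds uniform over models. Given a large $N$, use this construction with $\varepsilon=\varepsilon_N$, taking $q_n=\bar q$ for $n\le N$ and $q_n=q^\theta$ afterwards. Then $bh=o(N)$, and (14) is of order $N^{-\gamma/2}$.

The next theorem justifies the two remaining features of Theorem 2. A *controller* is any measurable, possibly randomized, rule that chooses $A_n$ from the observed history and the models received up to stage $n$.

THEOREM 5. *Let $0\le\beta<1$. The following hold among models satisfying (A1, A2) with two hidden states, $R=3/2$ and $r_n=r$.*

*(a) Let $\varepsilon_n\downarrow0$ with $n\varepsilon_n\to\infty$. For every controller there are $q$ and $(q_n)$ with $\pi(n)\le\varepsilon_n$ and $\limsup E|\varphi_n|\ge1/2$.*

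*(b) For every controller there are $q$ and $(q_n)$ with $\pi(n)\to0$ and $\limsup EL_N>0$.*

Proof. Let $Z=\{-1,1\}$ and $A=\{-1,0,1\}$, and call a nonzero action a *guess*. The observed state consists of the stage number, the last outcome $y'=az$, and a signal on the circle $\mathbb R/\mathbb Z$. The reward is $y'-|y'|/2$. The hidden state starts uniform. It is redrawn uniformly after each guess and at the end of each epoch, and otherwise stays fixed.

The true law has parameters $s_k\in[0,1]$ and $\theta_n\in\mathbb R/\mathbb Z$. At stage $n$ of epoch $k$, the next signal has density

- $1+Z_n$ on the arc $[\theta_n,\theta_n+s_k/2)$;
- $1-Z_n$ on the diametrically opposite arc;
- $1$ elsewhere.

With probability $s_k$, independently of the past, the signal falls in one of the two arcs. It then reveals $Z_n$ to anyone who knows $\theta_n$.

For $n$ in epoch $k$, let $q_n$ be $q$ with $s_l$ replaced by $0$ for all $l\ge k$. Then $\pi(n)=\sup_{l\ge k}s_l$.

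Take the $\theta_n$ independent and uniform, and include them in all expectations. During epoch $k$ the controller does not know that epoch's $\theta_n$. For it, the epoch's signals are independent uniform variables carrying no information on the hidden states. Hence $Z_n$ is uniform given its information, and

$$Er(X_n,A_n,X_{n+1})=-\tfrac12P(A_n\ne0). \tag{15}$$

For the same reason, the average $p_k$ of $P(A_n\ne0)$ over epoch $k$ depends only on $s_0,\dots,s_{k-1}$.

(a) Admit guesses only at the last stage of each epoch, and take $s_k=\min\{1,\varepsilon_{n_{k+1}}\}$. Then $\pi(n)\le\varepsilon_n$ and $2^ks_k\to\infty$. At the last stage $n$ of epoch $k$, the posterior $\mu_n$ is a point mass with probability tending to one. The action at that stage has no effect on later rewards, and a correct guess earns $1/2$. By (15), $E|\varphi_n|\ge1/2-o(1)$ along these stages. The reverse Fatou lemma gives a fixed sequence $(\theta_n)$ as required.

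(b) Admit guesses at all stages. We choose $s_k$ recursively, using a counter $j$ that starts at $1$. If $2^k\ge4j$ and $p_k\le1/(8j)$, call epoch $k$ *active*, put $s_k=1/j$, and then increase $j$ by one. Otherwise put $s_k=0$. This ensures $s_k\to0$, so $\pi(n)\to0$.

We have $v^*\ge0$ everywhere, and $v^*\ge1/2$ when the posterior is a point mass. Let $o_n$ be the probability that $\mu_n$ is a point mass. By (5) and (15), with sums over epoch $k$,

$$\sum E|\varphi_n|\ge\frac{1-\beta}2\sum o_n+2^{k-1}p_k-c. \tag{16}$$

If only finitely many epochs are active, $j$ is eventually constant and $p_k>1/(8j)$ for all large $k$.

Otherwise, consider an active epoch with $s_k=1/j$, and a stage $n$ preceded by at least $j$ stages of that epoch. The posterior is a point mass if the last $j$ stages contain a revealing signal and no guess. Thus

$$o_n\ge\frac12-\sum_{i=n-j}^{n-1}P(A_i\ne0).$$

Summing gives $\sum o_n\ge(2^k-j)/2-j2^kp_k\ge2^k/4$.

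In both cases (16) exceeds a fixed positive multiple of $2^k$ for infinitely many $k$. So $\limsup EL_N>0$, and the reverse Fatou lemma again gives a fixed $(\theta_n)$. ∎

## 6. Adaptive policies

Now let $q(\theta)$ and $r(\theta)$ depend jointly measurably on a parameter $\theta$ in a Polish space, with (A1, A2) valid for each $\theta$ and a common $R$. Let $\hat\theta_n$ be measurable functions of the observed history up to stage $n$. The *randomized NVI adaptive policy* is that of Definition 2 with $q_n=q(\hat\theta_n)$ and $r_n=r(\hat\theta_n)$. The errors $\eta(n)$ and $\pi(n)$ are now random. The following result is the counterpart of [11, Corollary 2].

COROLLARY 1. *Let $Z$ be finite, or let the covering condition of Theorem 3 hold with quantizers common to all $\theta$. Let $\varepsilon_n\downarrow0$ be known, with $\inf_n(n+1)^\gamma\varepsilon_n>0$ for some $\gamma<1$, and choose the parameters as in Theorem 2 or 3. Suppose that under the resulting policy, almost surely, $\eta(n)\to0$ and $\pi(n)\le\varepsilon_n$ for all large $n$. Then this policy is asymptotically optimal on average.*

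Proof. Treating $\hat\theta_0,\dots,\hat\theta_n$ as additional arguments, we can choose $B_n$, $f_n$ and $\alpha_n$ jointly measurable. An episode starting at $t$ uses only estimates available at $t$. Lemmas 1–3 therefore apply conditionally on $\mathcal F_t$ whenever (8) holds. Almost surely,

$$\sum_i\beta^i\pi(t-i)\le\sum_i\beta^i\varepsilon_{t-i}+O(\beta^t).$$

The last term is $o(\kappa_k)$ for $t$ in epoch $k$, so (8) holds for all large $t$. The finitely many other episodes add an almost surely finite amount to (12). The variance bound for $\xi_j$ does not use (8). Hence (13) remains valid, and its right side is zero. ∎

Let us compare this policy with Schäl's principle of estimation and control [17]. Its direct analogue substitutes the estimated model both into the optimal decision rule and into the filter. This can fail completely.

Take $\beta=0$, $Z=\{-1,1\}$ and $A=\{0,1\}$. The next observation and the reward both equal $az$. The initial observed state is an extra one in which only action $0$ is admitted. In the true model the hidden state starts at $1$ and never moves. In $q_n$ it moves from $1$ to the absorbing state $-1$ with probability $(n+1)^{-1/2}$.

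The estimated filter may be computed recursively with $q_0,q_1,\dots$, or recomputed from stage 0 with $q_n$. While only action $0$ has been used, either version gives state $1$ probability at most

$$\big(1-(n+1)^{-1/2}\big)^n<\tfrac12,\qquad n\ge1.$$

Action $0$ is therefore chosen forever, and $L_N\to1$. For the same models, Theorem 2(b) gives $EL_N=O(N^{-1/4}\sqrt{\log N})$.

## 7. Concluding remarks

With finitely many hidden states, the approximation theorem of [11] survives without any stability condition on the filter. The conclusion becomes a time average, a bound on the model error must be known, and the rate becomes a square root. Theorems 4 and 5 show that each of these changes is forced.

The restriction to observed payoffs is also needed. In the construction of Theorem 4, take $\beta=0$, remove the outcomes, and pay an unobserved reward $R1\{a=z\}$. Then $P(A=\theta_j)=1/m$, and the same calculation gives an average loss of at least $R/4$, however small $\varepsilon$ is.

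We do not know whether the logarithm in Theorem 2 can be removed. Like [11], we take the estimators as given rather than constructing them. Finally, the nets $\Gamma_k$ may be large, and we make no claim of computational efficiency.
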